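\documentclass[a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Scale Collapse of Maximum-Likelihood Optical-Flow\\ Visual--Inertial Odometry at High Frame Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noisy depth-free optical-flow constraints have been observed to make visual--inertial observers underestimate speed. This paper shows that exact likelihood weighting does not remove the effect. The setting is batch estimation on a fixed horizon, with an exact gyroscope, independent Gaussian noise, one unknown depth per flow vector, and true and estimated directions of motion bounded away from the bearings. For fixed sensors and correct noise models, the maximum-likelihood velocity converges uniformly to zero in probability as the frame rate grows, however exciting the motion. In a dense-flow limit, weighted estimators approach the minimizers of an explicit deterministic functional. This functional determines the loss of speed, shows that no fixed weighting by flow magnitude is consistent for all scenes, and gives, on a circular path, a threshold beyond which local minimizers also collapse. In the corresponding small-noise limit for bundle adjustment, with fixed landmarks that determine the geometry up to translation and scale, the scale is consistent for the correct noise ratio and too small for every inflation of the accelerometer noise.
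\end{abstract}

\section{Introduction}

In monocular visual--inertial odometry (VIO), the camera determines the motion only up to scale, and the accelerometer must supply the metric information. Optimization-based systems combine the two sensors by minimizing a weighted sum of visual and inertial residuals \cite{okvis,forster,vins}. The usual justification is that, with the correct weights, the minimizer is the maximum-likelihood (ML) estimate.

Optical flow allows the landmarks to be removed from the state \cite{bouazza25,abi,bouazza26}. Bouazza, Berkane, and Hamel \cite{bouazza26} feed one homogeneous velocity constraint per feature to a Riccati observer, and prove global exponential convergence of velocity and gravity for exact, persistently exciting data. In their noisy simulations, however, the estimated speed is only $0.87$, $0.78$, and $0.56$ of the true speed for $4$, $8$, and $20$ features. They leave open the choice of constraint weightings that mitigate this effect. A similar bias is classical for pseudolinear filters \cite{aidala}. The natural remedy is the likelihood weighting, whose residual is invariant under scaling and therefore does not reward small velocities. For vision alone, ML estimation of the direction of motion is indeed consistent as the number of points grows \cite{zeng}.

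Two known facts are closest to the present work. First, depths are incidental parameters in the sense of Neyman and Scott \cite{neyman}, so ML egomotion from flow does not attain the Cram\'er--Rao bound \cite{tagawa}. Second, scale estimation is an errors-in-variables regression \cite{engel}, and the slope of such a regression is biased when the noise ratio is misspecified \cite{fuller}. A dependence of the visual--inertial scale error on the residual weights has also been measured \cite{ovren}. These results concern either a loss of efficiency or a misspecified or empirically tuned model. We show that inertial fusion turns the loss of efficiency into a complete loss of scale, with no misspecification.

We work with an exact gyroscope and independent Gaussian noise, and we exclude neighbourhoods of the singular directions of the flow residual. There are three main results: (i) for fixed sensors, every global ML estimate has speed at most $h^{1/2-\epsilon}$ with probability tending to one as the frame interval $h$ tends to zero, even when the same data determine the velocity accurately; (ii) when the number of flow vectors per frame is of order $h^{-2}$, an explicit variational problem describes the limits of global and local weighted estimates, and no fixed weighting by flow magnitude removes the bias for all scenes; (iii) in a small-noise limit, a law of the same form holds for bundle adjustment with permanently tracked landmarks under a rigidity condition.

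\medskip\noindent\textbf{Notation.} For a unit vector $q$, $\pi_q:=I_3-qq^\top$. For a sequence sampled at interval $h$, we write $\Delta x_k:=x_k-x_{k-1}$ and $\norm{x}_h^2:=h\sum_k\norm{x_k}^2$, and identify the sequence with a step function when speaking of $L^2$ convergence. The positive constants $c,C$ do not depend on $h$ and may change between lines. We use the following consequence of the Marcinkiewicz--Zygmund inequality. If $X_j$ are independent centred random vectors with uniformly bounded $p$th moments, $p\geq2$, and $G_j$ are deterministic matrices, then
\begin{equation}\label{eq:MZ}
\E\Big\|\sum_jG_jX_j\Big\|^p\leq C_p\Big(\sum_j\norm{G_j}^2\Big)^{p/2}.
\end{equation}

\section{VIO problem formulation}

\subsection{Inertial and optical-flow measurements}

Since the gyroscope is exact, we express all vectors in a gyroscope-stabilized frame. Gravity is then a constant vector $g$ in a known compact set $\calG$, such as a ball, a sphere, or a single point. Frames are taken at $t_k=kh$, $k=0,\ldots,K$, with $Kh=T$ fixed. All limits are for $K\to\infty$. Let $v$ be the velocity, $\eta:=v/\norm v$, and $v_k:=v(t_k)$, with the same convention for other signals. The measurements are
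\begin{align}
a_k&=\Delta v_k/h-g+\sigma_a\xi_k, && k=1,\ldots,K,\label{eq:imu}\\
s_{ik}&=-d_{ik}\pi_{q_{ik}}v_k+\sigma_f\zeta_{ik}, && k=0,\ldots,K,\quad i=1,\ldots,n.\label{eq:flow}
\end{align}
Here $a_k$ is the accelerometer output averaged over one frame. White noise of density $\sigma_0$ gives $\sigma_a=\sigma_0/\sqrt h$. The vector $s_{ik}$ is the rotationally compensated flow at the known bearing $q_{ik}$, and $d_{ik}>0$ is an unknown inverse range. Features may change at every frame. The signal-to-noise ratio of a flow vector is $\varrho_{ik}:=d_{ik}\norm{\pi_{q_{ik}}v_k}/\sigma_f$.

\begin{assumption}\label{ass:standing}
The velocity is $C^1$ and nonzero on $[0,T]$. The bearings and ranges are deterministic, with $\norm{\pi_{q_{ik}}\eta_k}\geq2c_0>0$ and $\varrho_{ik}\leq\bar\varrho$ for constants $c_0,\bar\varrho$ independent of $h$. The vectors $\xi_k\in\R^3$ and $\zeta_{ik}\in q_{ik}^\perp$ are independent standard Gaussians.
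\end{assumption}

We fix a $C^1$ matrix $U(t)\in\R^{3\times2}$ whose columns are an orthonormal basis of $\eta(t)^\perp$, and set $\xi_k^\parallel:=\eta_k^\top\xi_k$ and $\xi_k^\perp:=U_k^\top\xi_k$.

\subsection{Recoverability of the scale}\label{sec:recover}

Under excitation, these data do determine the metric velocity. This follows from the standard moment correction \cite{fuller,kanatani}. Let $\nu_{ik}:=q_{ik}\times s_{ik}$ and
\[
\hat N_k:=\frac1n\sum_i\big(\sigma_f^{-2}\nu_{ik}\nu_{ik}^\top-\pi_{q_{ik}}\big).
\]
The mean $N_k$ of $\hat N_k$ is a multiple of the excitation matrix of \cite{bouazza26} and satisfies $N_kv_k=0$. With $C_k:=[I_3\ \ t_kI_3]$, suppose that $h\sum_kC_k^\top N_kC_k\succeq cI_6$. Set $\check v_k:=C_kz+h\sum_{j\leq k}a_j$, where $z\in\R^6$ solves $\sum_kC_k^\top\hat N_k\check v_k=0$. If $z_0$ stacks $v_0$ and $g$, then
\[
\Big(h\sum_kC_k^\top\hat N_kC_k\Big)(z-z_0)
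=-h\sum_kC_k^\top\Big[(\hat N_k-N_k)v_k+\hat N_k\,h\sigma_a\sum_{j\leq k}\xi_j\Big].
\]
The inequalities of Chebyshev and Kolmogorov give
\begin{equation}\label{eq:benchmark}
\max_k\norm{\check v_k-v_k}=O_P(\sigma_0+\sqrt h).
\end{equation}
The errors found below are therefore caused by the estimation criterion.

\section{Weighted likelihood estimators}\label{sec:estimator}

Let $w:[0,\infty)\to(0,\infty)$ be bounded and measurable. For candidate velocities $u_k$ and gravity $\gamma$, define
\begin{equation}\label{eq:J}
J(u,\gamma):=\frac1{\sigma_a^2}\sum_{k=1}^K\Big\|\frac{\Delta u_k}h-\gamma-a_k\Big\|^2
+\sum_{k=0}^K\sum_{i=1}^nw\Big(\frac{\norm{s_{ik}}}{\sigma_f}\Big)\frac{(\nu_{ik}^\top u_k)^2}{\sigma_f^2\norm{\pi_{q_{ik}}u_k}^2}.
\end{equation}
The visual numerators are the squared constraints of \cite{bouazza26}. Since $\min_{d\in\R}\norm{s+d\pi_qu}^2=(\nu^\top u)^2/\norm{\pi_qu}^2$, the choice $w\equiv1$ gives, up to a constant, twice the negative log-likelihood minimized over the inverse ranges. The choice $w\equiv\kappa^2$ amounts to inflating the accelerometer noise by the factor $\kappa$. Other choices emphasize or discount large flow vectors.

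The cost is singular when $u_k$ is parallel to a bearing. We call $(u,\gamma)$ \emph{admissible} if $\gamma\in\calG$ and $\norm{\pi_{q_{ik}}u_k}\geq c_0\norm{u_k}>0$ for all $i,k$. The true state is admissible.

\begin{definition}
Let $R\in(0,\infty]$. An \emph{$R$-estimate} is a measurable admissible pair $(\hat v,\hat g)$ such that $J(\hat v,\hat g)\leq J(u,\gamma)+1$ for $(u,\gamma)=(v,g)$ and for all admissible $(u,\gamma)$ with $\max_k\norm{u_k-\hat v_k}+\norm{\gamma-\hat g}<R$. It is a \emph{global estimate} if $R=\infty$.
\end{definition}

The tolerance avoids any question of attainment of the minimum. Finite values of $R$ describe local optimization.

To analyze one frame, let $l:=\pi_q\eta/\norm{\pi_q\eta}$ and $l^\perp:=q\times l$, omitting the indices. The vector $Z:=-(l^\top s,\,l^{\perp\top}s)/\sigma_f$ has law $\mathcal N((\varrho,0),I_2)$. Put $A:=w(\norm Z)(Z_1^2-Z_2^2)$ and $B:=w(\norm Z)Z_1Z_2$. The visual cost of frame $k$ at $u$, minus its value at $v_k$, is
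\begin{equation}\label{eq:Phi}
\Phi_k(u)=\sum_i\frac{A_{ik}(l_{ik}^{\perp\top}u)^2-2B_{ik}(l_{ik}^{\perp\top}u)(l_{ik}^\top u)}{\max\{\norm{\pi_{q_{ik}}u}^2,\,c_0^2\norm u^2\}}.
\end{equation}
The maximum has no effect on admissible vectors and extends $\Phi_k$ to all $u\neq0$. With $Y_k:=\sum_i(1+\norm{Z_{ik}}^2)$, the function $\Phi_k$ is scale invariant, bounded by $CY_k$, and $CY_k$-Lipschitz on the unit sphere.

By symmetry, $\E B=0$. Define $\mu(\varrho):=\E A$ and $\tau(\varrho):=\E B^2$. Both are Gaussian convolutions and hence real analytic, with $\mu(0)=0<\tau(0)$. Moreover $\mu(\varrho)>0$ for $\varrho>0$, as one sees in polar coordinates from $\int_0^{2\pi}e^{x\cos\phi}\cos2\phi\,d\phi>0$ for $x>0$. Let $e_{ik}:=U_k^\top l_{ik}^\perp/\norm{\pi_{q_{ik}}\eta_k}$, so that $1\leq\norm{e_{ik}}\leq C$, and set
\begin{equation}\label{eq:MS}
S_k:=\sum_iB_{ik}e_{ik},\qquad
M_k:=\sum_i\mu(\varrho_{ik})e_{ik}e_{ik}^\top,\qquad
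\Sigma_k:=\Cov S_k=\sum_i\tau(\varrho_{ik})e_{ik}e_{ik}^\top .
\end{equation}
Taking expectations in \eqref{eq:Phi}, and separately applying Taylor's formula to it, gives
\begin{align}
\E\Phi_k(u)&\geq4c_0^2\,u^\top U_kM_kU_k^\top u\geq0, &&\norm u=1,\label{eq:mean}\\
\Phi_k(\eta_k+U_k\theta)&=\theta^\top\hat M_k\theta-2S_k^\top\theta+O(Y_k\norm\theta^3), &&\norm\theta\leq c_0/2.\label{eq:taylor}
\end{align}
The vectors in \eqref{eq:taylor} are admissible. The matrix $\hat M_k$ is a linear combination of the $A_{ik},B_{ik}$ with bounded deterministic coefficients, and $\E\hat M_k=M_k$.

In a regular likelihood problem, the score covariance $\Sigma_k$ would equal the mean curvature $M_k$. Here, for $w\equiv\kappa^2$,
\begin{equation}\label{eq:excess}
\mu(\varrho)=\kappa^2\varrho^2,\qquad\tau(\varrho)=\kappa^4(\varrho^2+1).
\end{equation}
Thus $\tau-\mu=1$ even for the exact likelihood. Reducing the speed makes it cheaper for the estimated direction to follow the flow noise, with a gain governed by $\Sigma_k$. It also makes it more expensive to follow the accelerometer noise, with a loss governed by $M_k$. The next section shows that the difference $\Sigma_k-M_k$ decides the scale.

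\section{Asymptotic analysis}

We first prove collapse for fixed sensors. We then compute the limit of the estimates for dense flow, and apply the same computation to tracked landmarks.

\subsection{Scale collapse for fixed sensors}

\begin{theorem}\label{thm:collapse}
Let Assumption~\ref{ass:standing} hold, with $n\geq1$ and $\sigma_0>0$ fixed and $\sigma_a=\sigma_0/\sqrt h$. Suppose that, for some $c_1>0$ and all small $h$,
\begin{equation}\label{eq:gap}
\tau(\varrho_{ik})-\mu(\varrho_{ik})\geq c_1\qquad\text{for all }i,k.
\end{equation}
Then, for every $\epsilon>0$, any global estimate satisfies
\[
\mathbb P\Big(\max_k\norm{\hat v_k}\leq h^{1/2-\epsilon}\Big)\to1.
\]
Condition \eqref{eq:gap} holds for maximum likelihood and for every inflation factor $\kappa\geq1$. It holds for every weighting $w$ if $\bar\varrho$ is small enough, depending on $w$.
\end{theorem}

\begin{proof}
The last two claims follow from \eqref{eq:excess} and from $\tau(0)>\mu(0)$. Set $x_k:=u_k/(\sigma_0\sqrt h)$. The $k$th inertial term of $J$ becomes $\norm{\Delta x_k-\xi_k-f_k}^2$, where $f_k:=(\Delta v_k/h+\gamma-g)/\sigma_a=O(\sqrt h)$ uniformly in $\gamma\in\calG$. For a block of frames $\calB=\{k_0,\ldots,k_1\}$, define
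\[
\calI_\calB(x):=\sum_{k_0<k\leq k_1}\norm{\Delta x_k-\xi_k-f_k}^2,\qquad
H_\calB(x):=\calI_\calB(x)+\sum_{k_0<k\leq k_1}\Phi_k(x_k).
\]
Up to an additive constant, $J=\Phi_0(x_0)+H_{\{0,\ldots,K\}}(x)$. All bounds below are uniform in $\gamma$ and in the position of the block.

\emph{Step 1: bounded paths with negative mean cost.} Let $\beta,\lambda\geq2$ be integers, and index a block of length $m:=\beta\lambda$ by $0,\ldots,m$. Define the bridge $b_k:=\sum_{j=1}^k\xi_j^\parallel-(k/m)\sum_{j=1}^m\xi_j^\parallel$. Let $y_k\in\R^2$, with $y_0=y_m=0$, minimize
\[
Q(y):=\norm{Dy-\xi^\perp}^2+\lambda^{-2}y^\top\mathbf My-2\lambda^{-1}S^\top y .
\]
Here $D$ maps $(y_1,\ldots,y_{m-1})$ to the $m$ differences, and $\mathbf M,\mathbf\Sigma$ are block diagonal with blocks $M_k,\Sigma_k$. With $L:=D^\top D+\lambda^{-2}\mathbf M$ and $z:=D^\top\xi^\perp+S/\lambda$, we have $y=L^{-1}z$ and $Q(y)=\norm{\xi^\perp}^2-z^\top L^{-1}z$. Since $\Cov z=L+\lambda^{-2}(\mathbf\Sigma-\mathbf M)$,
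\[
\E Q(y)=2-\lambda^{-2}\tr\big[L^{-1}(\mathbf\Sigma-\mathbf M)\big].
\]
The matrix $D^\top D$ is the scalar Dirichlet Laplacian tensored with $I_2$, with eigenvalues $4\sin^2(\pi j/2m)\leq\pi^2j^2/m^2$, $1\leq j<m$. Each $\Sigma_k-M_k$ is positive semidefinite with trace at least $c_1$. If $\bar M$ bounds all $\norm{M_k}$, then $L^{-1}\succeq(D^\top D+\bar M\lambda^{-2}I)^{-1}$, and keeping the indices $j\leq\beta$ gives
\[
\E Q(y)\leq2-\frac{c_1\beta}{\pi^2+\bar M}.
\]
Fix $\beta$ so that the right-hand side is at most $-4$.

The Dirichlet Laplacian also gives $\norm{L^{-1}}\leq m^2$ and $(L^{-1})_{kk}\preceq mI_2$. The squared coefficients expressing $y_k$ in terms of $(\xi^\perp,S)$ therefore sum to
\[
\tr(L^{-1}D^\top DL^{-1})_{kk}+\lambda^{-2}\tr(L^{-2})_{kk}\leq2m+2m^3/\lambda^2=O(\lambda).
\]
By \eqref{eq:MZ}, $\E(\norm{y_k}+|b_k|)^p=O(\lambda^{p/2})$ for every $p$. Hence the event $\max_k(\norm{y_k}+|b_k|)\leq\lambda^{3/4}$ fails with probability smaller than any power of $1/\lambda$. On this event set
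\[
x_k^*:=(\lambda+b_k)\eta_k+U_ky_k,
\]
and otherwise set $x_k^*:=\lambda\eta_k$. For large $\lambda$, this path is admissible, bounded by $2\lambda$, and equal to $\lambda\eta_k$ at both ends.

On the same event, \eqref{eq:taylor} with $\theta=y_k/(\lambda+b_k)$ yields
\[
\Phi_k(x_k^*)=\frac{y_k^\top M_ky_k}{\lambda^2}-\frac{2S_k^\top y_k}\lambda
+\frac{2b_kS_k^\top y_k}{\lambda^2}+\frac{y_k^\top(\hat M_k-M_k)y_k}{\lambda^2}
+O\Big(\frac{Y_k(\norm{y_k}+|b_k|)^3}{\lambda^3}\Big).
\]
The third term has mean zero, because $b_k$ is centred and independent of $(S,y)$. For the fourth, write $y_k=y_k'+(L^{-1})_{kk}S_k/\lambda$. The vector $y_k'$ is centred and independent of the flows in frame $k$, and the coefficient of $S_k$ is bounded. The fourth term thus has mean $O(\lambda^{-2})$. The remainder has mean $O(\lambda^{-3/2})$.

In the basis $(\eta_k,U_k)$, the inertial residual is $(\Delta b_k-\xi_k^\parallel,\ \Delta y_k-\xi_k^\perp)+O(\lambda\sqrt h)$, and $\E\sum_k(\Delta b_k-\xi_k^\parallel)^2=1$. All quantities involved have second moments bounded by a power of $\lambda$, so the exceptional event contributes negligibly. Consequently $H_\calB^*:=\sup_{\gamma}H_\calB(x^*)$ satisfies
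\[
\limsup_{h\to0}\E H_\calB^*\leq1-4+O(\lambda^{-1/2}).
\]
Fix $\lambda$ so that $\E H_\calB^*\leq-1$ for all small $h$. If the length $m'$ of a block is a multiple of $m$, we concatenate these paths and let $H_\calB^*$ be the sum of their bounds. Then $\E H_\calB^*\leq-m'/m$.

\emph{Step 2: a lower bound for large paths.} Let $\calB$ have length $m'$, and suppose that $\norm{x_j}\geq\Lambda$ for some $j\in\calB$. With sums over $k_0<k\leq k_1$, put
\[
\Xi:=\sum(1+\norm{\xi_k}),\qquad\bar Y:=\sum Y_k,\qquad
G:=\sup_{\norm u=1}\Big|\sum(\Phi_k-\E\Phi_k)(u)\Big|.
\]
The direction of every $x_k$ in the block is within $2(\sqrt{m'\calI_\calB}+\Xi)/\Lambda$ of that of $x_j$. By \eqref{eq:mean}, $\sum\Phi_k(x_j)\geq-G$. The Lipschitz bound and Young's inequality give
\begin{equation}\label{eq:large}
H_\calB(x)\geq\tfrac12\calI_\calB(x)-X_\calB,\qquad
X_\calB:=G+C\bar Y\Xi/\Lambda+Cm'\bar Y^2/\Lambda^2.
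\end{equation}
A net of mesh $m'^{-1/4}$ on the sphere has $O(m'^{1/2})$ points, and the sum defining $G$ has variance $O(m')$ at each of them. Hence $\E G\leq Cm'^{3/4}$. We can therefore fix a large multiple $m'$ of $m$, and then a large $\Lambda$, such that
\begin{equation}\label{eq:drift}
\E(H_\calB^*+X_\calB)\leq-1.
\end{equation}

\emph{Step 3: replacement of large excursions.} Divide $\{0,\ldots,K\}$ into blocks of length $m'$ with shared endpoints and a final remainder shorter than $m'$. The variables $H_\calB^*+X_\calB$ are independent and have bounded moments of every order. Fix $\epsilon\in(0,1/6)$. By \eqref{eq:MZ}, \eqref{eq:drift}, and a union bound, with probability tending to one we have $Y_k+\norm{\xi_k}^2\leq K^\epsilon$ for all $k$, and every run of $\ell$ consecutive blocks satisfies
\begin{equation}\label{eq:runs}
\sum(H_\calB^*+X_\calB)\leq-\ell+K^\epsilon\sqrt\ell\leq-\ell/2+K^{2\epsilon}.
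\end{equation}

Let $\hat x$ be the rescaled estimate, and call a block large if $\norm{\hat x_j}\geq\Lambda$ somewhere in it. Consider a maximal run of $\ell$ large blocks. Replace $\hat x$ by $x^*$ on the run, except at endpoints shared with other blocks, where $\norm{\hat x_k}<\Lambda$. If the run contains the last block, also replace $\hat x_k$ by $\lambda\eta_k$ on the remainder. Keep $\hat g$ unchanged. The new path is admissible. The endpoints, frame $0$, and the remainder add at most $CK^\epsilon$ to its cost relative to that of $\hat x$. Near-optimality of $\hat x$ and \eqref{eq:large} give
\[
\sum\big(\tfrac12\calI_\calB(\hat x)-X_\calB-H_\calB^*\big)\leq CK^\epsilon .
\]
Together with \eqref{eq:runs}, this yields $\ell+\sum\calI_\calB(\hat x)\leq CK^{2\epsilon}$.

The run therefore cannot contain all blocks, and $\norm{\hat x_k}<\Lambda$ at one of its endpoints. Summing increments from that endpoint gives $\norm{\hat x_k}\leq CK^{3\epsilon}$ on the run, and hence on all blocks. Finally, replacing $\hat x_k$ by $\lambda\eta_k$ after the last block shows that the inertial cost of the remainder is at most $CK^{6\epsilon}$, so the same bound holds there. Thus $\max_k\norm{\hat v_k}\leq Ch^{1/2-3\epsilon}$. Since $\epsilon$ is arbitrary, the theorem follows.
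\end{proof}

The theorem applies to every motion satisfying Assumption~\ref{ass:standing} and to every $\sigma_0>0$, including cases in which the error \eqref{eq:benchmark} is very small. The flow noise may remain fixed or grow with the frame rate.

The collapse of ML also persists if the inverse ranges are constrained to be nonnegative. The cost of one flow vector is then $\norm Z^2-(Z^\top\omega)_+^2$, with $\omega:=(l^\top u,l^{\perp\top}u)/\max\{\norm{\pi_qu},c_0\norm u\}$. It obeys the same bound and Lipschitz estimate, and its mean is smallest at $\omega=(1,0)$, so Steps 2 and 3 are unchanged. In \eqref{eq:taylor}, $A$ and $B$ acquire the factor $\mathbf 1\{Z_1>0\}$, which gives $\mu=\varrho\,\E(Z_1)_+$ and $\tau-\mu=\mathbb P(Z_1>0)\geq1/2$. There is an additional remainder bounded by $C\norm Z^2\norm\theta^2\mathbf 1\{|Z_1|\leq C\norm Z\norm\theta\}$. In Step 1, $\norm\theta\leq2\lambda^{-1/4}$, so this remainder has mean $o(1/\lambda)$ by the Cauchy--Schwarz inequality. It adds only $o(1)$ to $\E H_\calB^*$ as $\lambda\to\infty$.

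\subsection{The limiting cost for dense flow}

To describe partial loss of scale and local minimizers, we consider a regime in which the effect of the noise and the restoring effect of the acceleration have the same order.

\begin{assumption}\label{ass:dense}
The per-frame noise $\sigma_a>0$ is fixed, $nh^2$ is bounded, and $\eta$ is not constant. There are continuous matrix functions $M(t)\succ0$ and $\Sigma(t)$ such that $h^2M_k-M(t_k)\to0$ and $h^2\Sigma_k-\Sigma(t_k)\to0$ uniformly in $k$.
\end{assumption}

Here $\sigma_0=\sigma_a\sqrt h\to0$, so the estimator of Section~\ref{sec:recover} is consistent under its excitation condition.

We first evaluate a quadratic problem, in a form that also covers tracked landmarks. For $j\in\{1,2\}$, let $D_j$ be the $j$th difference operator on sequences $\theta_0,\ldots,\theta_K\in\R^d$. Let $\Gamma_1$ be the identity, and let $\Gamma_2$ be block tridiagonal with rows $(\frac16I_d,\frac23I_d,\frac16I_d)$. Put $\chi_1(\phi):=2-2\cos\phi$ and $\chi_2(\phi):=3\chi_1(\phi)^2/(2+\cos\phi)$, and define
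\begin{equation}\label{eq:Psi}
\Psi_j(t,\lambda):=\frac1{2\pi}\int_{-\pi}^{\pi}\tr\Big[\big(\Sigma(t)-M(t)\big)\Big(M(t)+\frac{\lambda^2\chi_j(\phi)}{\sigma_a^2}I_d\Big)^{-1}\Big]d\phi .
\end{equation}
For $j=1$, diagonalizing $M$ and integrating gives
\begin{equation}\label{eq:Psi1}
\Psi_1=\tr\big[(\Sigma-M)M^{-1/2}(M+4\lambda^2\sigma_a^{-2}I_d)^{-1/2}\big].
\end{equation}

\begin{proposition}\label{prop:quad}
Let $M\succ0$, $\Sigma$, and $\lambda$ be continuous on $[0,T]$, and let $\xi\sim\mathcal N(0,\Gamma_j)$. Let $\tilde S_k$ be centred, mutually independent, and independent of $\xi$, with bounded fourth moments and $\Cov\tilde S_k-\Sigma(t_k)\to0$ uniformly. Set $\tilde D:=\sigma_a^{-1}\diag(\lambda(t_k)I_d)D_j$ and
\[
Q_h(\lambda,\theta):=\norm{\Gamma_j^{-1/2}(\tilde D\theta-\xi)}_h^2+h\sum_k\big(\theta_k^\top M(t_k)\theta_k-2\tilde S_k^\top\theta_k\big).
\]
Then $\min_\theta Q_h(\lambda,\theta)\to-\int_0^T\Psi_j(t,\lambda(t))\,dt$ in probability.
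\end{proposition}

\begin{proof}
Let $L:=\tilde D^\top\Gamma_j^{-1}\tilde D+\diag(M(t_k))$ and $z:=\tilde D^\top\Gamma_j^{-1}\xi+\tilde S$. The spectra of $\Gamma_j$ and $L$ lie in a fixed compact subset of $(0,\infty)$. The minimum equals $h(\xi^\top\Gamma_j^{-1}\xi-z^\top L^{-1}z)$. After whitening $\xi$, this is $h$ times a quadratic form of bounded operator norm in $O(K)$ independent centred vectors with bounded fourth moments. Its variance is therefore $O(h^2K)\to0$. Its mean is
\[
-hdj-h\sum_k\tr\big[(L^{-1})_{kk}(\Cov\tilde S_k-M(t_k))\big].
\]

We evaluate $(L^{-1})_{kk}$ by freezing coefficients, as in \cite{kms}. Approximate $1/x$ uniformly by polynomials on the spectral intervals, first for $\Gamma_j^{-1}$ and then for $L^{-1}$. This approximates $L^{-1}$ in operator norm, uniformly in $h$, by a fixed polynomial in banded matrices. The $k$th diagonal block of that polynomial involves only coefficients at a bounded number of steps from $k$. Except for boundedly many indices near the ends, it is uniformly asymptotic to the diagonal block of the Toeplitz operator with coefficients frozen at $t_k$, which is the average of its symbol. The frozen symbol of $L$ is $M(t_k)+\lambda(t_k)^2\sigma_a^{-2}\chi_j(\phi)I_d$, and the same polynomials approximate its inverse. Letting $h$, and then the approximation error, tend to zero proves the claim.
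\end{proof}

For a signed speed $\lambda\in H^1(0,T)$ and $\gamma\in\calG$, define
\begin{equation}\label{eq:E}
\calE(\lambda,\gamma):=\int_0^T\Big(\Big\|\frac d{dt}(\lambda\eta)-\dot v-(\gamma-g)\Big\|^2-\sigma_a^2\Psi_1(t,\lambda)\Big)dt .
\end{equation}
Let $\mathcal M_R$ be the set of pairs $(\lambda,\gamma)$ that minimize $\calE$ among all $(\lambda',\gamma')$ with $\norm{\lambda'-\lambda}_\infty+\norm{\gamma'-\gamma}<R$.

\begin{theorem}\label{thm:limit}
Let Assumptions~\ref{ass:standing} and~\ref{ass:dense} hold, and fix $R\in(0,\infty]$. Then any $R$-estimate satisfies
\begin{equation}\label{eq:conv}
\inf_{(\lambda,\gamma)\in\mathcal M_R}\Big(\max_k\norm{\hat v_k-\lambda(t_k)\eta_k}+\norm{\hat g-\gamma}\Big)\to0
\quad\text{in probability.}
\end{equation}
Suppose in addition that $\Sigma(t)\succ M(t)$ for all $t$, as is the case for maximum likelihood and for every inflation factor $\kappa\geq1$. Then the true state is at positive distance from $\mathcal M_R$, so the estimate is inconsistent. If also $\calG=\{g\}$, every element of $\mathcal M_R$ satisfies $\lambda(t)<\norm{v(t)}$ for all $t$.
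\end{theorem}

\begin{proof}
We use the compactness, lower-bound, and recovery argument of $\Gamma$-convergence \cite{braides}. Let $r_k:=\Delta u_k/h-\gamma-a_k$ and
\[
\calE_h(u,\gamma):=\norm r_h^2+\sigma_a^2h\sum_k\Phi_k(u_k).
\]
This differs from $\sigma_a^2hJ$ by a quantity independent of $(u,\gamma)$. We apply Proposition~\ref{prop:quad} with $j=1$, $d=2$, noise $\xi^\perp$, and $\tilde S_k:=hS_k$.

Each of $h^2Y_k$, $h^2\hat M_k$, and $h^2\Phi_k(u)$ has variance $O(h^2)$. Chebyshev's inequality, a union bound over $k$, and a finite net on the sphere show that, in probability,
\[
\max_k\norm{h^2\hat M_k-M(t_k)}\to0,\qquad\max_k\sup_uh^2|\Phi_k-\E\Phi_k|(u)\to0 .
\]
Likewise, $\max_kh^2Y_k+\norm\xi_h+\norm{\tilde S}_h\leq C$ with probability tending to one. The walks $W_k:=h\sum_{j\leq k}\xi_j^\parallel$ and $h\sum_{j\leq k}\xi_j^\perp$ tend to zero uniformly in probability.

Every subsequence of values of $K$ has a further subsequence along which, almost surely, these bounds eventually hold, these limits hold, and the limit in Proposition~\ref{prop:quad} holds for a countable dense set of functions $\lambda$. Comparison with $\theta=0$ shows that minimizers of $Q_h$ satisfy $\norm\theta_h\leq C$. Thus $\min Q_h$ is locally Lipschitz in $\lambda$ for the uniform norm, uniformly in $h$, and its limit holds for all continuous $\lambda$. It suffices to prove \eqref{eq:conv} for such a realization.

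\emph{Compactness.} By \eqref{eq:taylor}, there is a fixed small $\delta_0>0$ such that
\[
\Phi_k(\eta_k+U_k\theta)\geq c\norm\theta^2/h^2-C\norm{\tilde S_k}^2\qquad\text{for }\norm\theta\leq\delta_0 .
\]
On vectors not parallel to one of these, \eqref{eq:mean} and the uniform convergence give $\Phi_k\geq c/h^2$. An estimate satisfies $\calE_h\leq\calE_h(v,g)+o(1)\leq C$, whereas one frame of the second kind would force $\calE_h\geq c/h-C$. Hence the estimate has the form
\begin{equation}\label{eq:form}
u_k=\lambda_k(\eta_k+hU_k\theta_k),\qquad\norm\theta_h\leq C,\qquad\norm{\Delta u/h}_h\leq C .
\end{equation}
In particular, $h\norm{\theta_k}\leq C\sqrt h$. The sequence $u_k$ has bounded oscillation, and at two fixed times it is nearly parallel to two distinct lines, because $\eta$ is not constant. It is therefore bounded. The piecewise linear interpolants of $\lambda_k=\eta_k^\top u_k$ are then bounded in $H^1$. Along a subsequence, they converge uniformly and weakly in $H^1$ to some $\lambda$, and the gravity estimates converge to some $\gamma$.

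\emph{Expansion.} Consider any sequence of the form \eqref{eq:form} with these convergence properties. By \eqref{eq:taylor},
\[
h\sum_k\Phi_k(u_k)=h\sum_k\big(\theta_k^\top M(t_k)\theta_k-2\tilde S_k^\top\theta_k\big)+o(1).
\]
Put $f:=\dot v+\gamma-g$ and $\psi:=U^\top(\lambda\dot\eta-f)$. The discrete product rule, with $\dot\eta^\top\eta=0$ and $\dot U^\top\eta=-U^\top\dot\eta$, gives
\begin{align*}
\eta_k^\top r_k&=\Delta(\lambda_k-\sigma_aW_k)/h-(\eta^\top f)(t_k)+o(1),\\
U_k^\top r_k&=\psi(t_k)+\lambda(t_k)\Delta\theta_k-\sigma_a\xi_k^\perp+o(1),
\end{align*}
with errors measured in $\norm\cdot_h$. The sequences $\Delta\theta$ and $\xi^\perp$ are bounded in $L^2$ and their primitives tend to zero uniformly. They thus converge weakly to zero, and their cross terms with $\psi$ vanish. Consequently,
\begin{equation}\label{eq:split}
\calE_h=\norm{\Delta(\lambda_k-\sigma_aW_k)/h-\eta^\top f}_h^2+\int_0^T\norm\psi^2dt+\sigma_a^2Q_h(\lambda,\theta)+o(1).
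\end{equation}
Weak lower semicontinuity and Proposition~\ref{prop:quad} imply $\liminf\calE_h\geq\calE(\lambda,\gamma)$.

\emph{Recovery.} Given any $(\lambda',\gamma')$, take $\lambda_k:=\lambda'(t_k)+\sigma_aW_k$, replacing zero values by $h^2$, and let $\theta$ minimize $Q_h(\lambda',\cdot)$. The path \eqref{eq:form} is admissible for small $h$ and converges uniformly to $\lambda'\eta$. By \eqref{eq:split}, its cost converges to $\calE(\lambda',\gamma')$. If $(\lambda',\gamma')$ is at distance less than $R$ from the limit $(\lambda,\gamma)$ of the estimates, this path is eventually a competitor. Hence $\calE(\lambda,\gamma)\leq\calE(\lambda',\gamma')$. All limit points thus belong to $\mathcal M_R$, which proves \eqref{eq:conv}.

\emph{Sign of the error.} For $w\equiv\kappa^2\geq1$, \eqref{eq:excess} gives $\Sigma\succeq(1+\bar\varrho^{-2})M\succ M$. Whenever $\Sigma\succ M$, \eqref{eq:Psi} gives $\partial_\lambda\Psi_1<0$ for $\lambda>0$. The squared term of \eqref{eq:E} vanishes to second order at $(\norm v,g)$, so a small uniform decrease of the speed lowers $\calE$. The true state is therefore not in $\mathcal M_R$. This set is closed under uniform convergence by lower semicontinuity of $\calE$, so the distance is positive.

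If $\calG=\{g\}$, the error $\tilde\lambda:=\lambda-\norm v$ of an element of $\mathcal M_R$ solves the Euler--Lagrange equation
\[
\ddot{\tilde\lambda}=\norm{\dot\eta}^2\tilde\lambda-\tfrac12\sigma_a^2\partial_\lambda\Psi_1(t,\lambda),\qquad
\dot{\tilde\lambda}(0)=\dot{\tilde\lambda}(T)=0 .
\]
At a nonnegative maximum of $\tilde\lambda$, interior or not, the first derivative would be zero and the second positive. This is impossible, so $\tilde\lambda<0$.
\end{proof}

\subsection{Bundle adjustment with tracked landmarks}

We now let $n$ fixed unknown landmarks $P_i$ be tracked over the whole horizon. Let $p(t)$ be the position and $q_i:=(P_i-p)/\norm{P_i-p}$. In place of \eqref{eq:imu}--\eqref{eq:flow}, the data are
\[
a=D_2p/h^2-g+\sigma_a\xi,\qquad z_{ik}=q_i(t_k)+\sigma_bh^2\zeta_{ik},
\]
with fixed $\sigma_a,\sigma_b>0$ and independent $\xi\sim\mathcal N(0,\Gamma_2)$ and $\zeta_{ik}\sim\mathcal N(0,I_3)$. The first relation is what remains of the preintegrated inertial measurements \cite{forster} once the velocities are eliminated. Its noise is white noise averaged against overlapping hat functions, which gives $\Gamma_2$. A bundle-adjustment estimate is a measurable choice of $(\hat p,\hat P,\hat g)$, with $\hat g\in\calG$, that minimizes to within $1$ the cost
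\[
J_b:=\frac1{\sigma_a^2}\big\|\Gamma_2^{-1/2}(D_2\hat p/h^2-\hat g-a)\big\|^2
+\frac{\kappa^2}{\sigma_b^2h^4}\sum_{i,k}\norm{z_{ik}-\hat q_{ik}}^2,\qquad
\hat q_{ik}:=\frac{\hat P_i-\hat p_k}{\norm{\hat P_i-\hat p_k}} .
\]
In this subsection, $F_i:=\pi_{q_i}/(\sigma_b\norm{P_i-p})$, $M:=\kappa^2\sum_iF_i^2$, and $\Sigma:=\kappa^2M$.

\begin{theorem}\label{thm:BA}
Let $p$ be $C^2$ and avoid the landmarks, with $\ddot p$ nonconstant and $M(t)\succ0$ on $[0,T]$. Suppose that the configuration is rigid: if $\pi_{q_i(t)}(X_i-x(t))=0$ for all $i,t$, then $X_i=X_0+\alpha P_i$ for some $X_0\in\R^3$ and $\alpha\in\R$. Then there are $\hat\lambda>0$ and $\hat c\in\R^3$ such that, in probability, $\max_k\norm{\hat p_k-\hat c-\hat\lambda p_k}\to0$ and $(\hat\lambda,\hat g)$ approaches the set of minimizers over $[0,\infty)\times\calG$ of
\[
\calE_b(\lambda,\gamma):=\int_0^T\big(\norm{(\lambda-1)\ddot p-(\gamma-g)}^2-\sigma_a^2\Psi_2(t,\lambda)\big)\,dt .
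\]
Every minimizer has $\lambda=1$ if $\kappa=1$, $\lambda<1$ if $\kappa>1$, and $\lambda>1$ if $0<\kappa<1$.
\end{theorem}

\begin{proof}
We pass to subsequences as in Theorem~\ref{thm:limit}. Comparison with the true state gives $\sum_i\norm{\hat q_i-q_i}_h^2\leq Ch^4$, so the bearing errors are uniformly $O(h^{3/2})$. In particular $\sum_i\pi_{\hat q_{ik}}\succeq cI_3$, and the estimated landmarks do not all coincide.

Choose the origin so that $\sum_iP_i=0$. Remove a translation $\hat c$ and a scale $\hat\lambda>0$ from the estimate to obtain $(P',p')$ with $\sum_iP_i'=0$ and $\norm{P'}=\norm P$. The equations $\pi_{\hat q_{ik}}(P_i'-p_k')=0$ show that $p_k'$ is bounded, so
\[
\norm{\pi_{q_i(t_k)}(P_i'-p_k')}\leq C\norm{\hat q_{ik}-q_i(t_k)} .
\]
On centred configurations $X$, the quadratic form $h\sum_k\min_x\sum_i\norm{\pi_{q_i(t_k)}(X_i-x)}^2$ vanishes at $P$. By rigidity, it converges to a form whose kernel is $\R P$. Hence $P'=\pm P+O(h^2)$, and then $p_k'=\pm p_k+O(h^2+\sum_i\norm{\hat q_{ik}-q_i(t_k)})$. The minus sign would reverse the bearings. Thus $P_i'=P_i+h^2X_i$ and $p_k'=p_k+h^2x_k$, with $\norm X+\norm x_h\leq C$.

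Write $x_k=\bar x(t_k)+\theta_k$, where $\bar x:=(\sum_iF_i^2)^{-1}\sum_iF_i^2X_i$. Taylor's formula gives $(\hat q_{ik}-q_i(t_k))/(\sigma_bh^2)=F_i(t_k)(X_i-x_k)+o(1)$ in $\norm\cdot_h$. Put $\tilde S_k:=-\kappa^2\sum_iF_i(t_k)\zeta_{ik}$, which has covariance $\Sigma(t_k)$. The visual part of $hJ_b$, minus its value at the true state, equals
\[
h\sum_k\big(\theta_k^\top M(t_k)\theta_k-2\tilde S_k^\top\theta_k\big)+\kappa^2\sum_i\norm{F_i(X_i-\bar x)}_h^2+o(1).
\]
Here the cross term between $\theta$ and $X$ is zero by the choice of $\bar x$. The cross term between $\zeta$ and $X$ is linear in the bounded vector $X$, with coefficients that tend to zero by the law of large numbers.

In the inertial part, $D_2\hat p/h^2=\hat\lambda(\ddot p+D_2\theta+o(1))$, and $D_2\theta$ converges weakly to zero. Since this part of $hJ_b$ is bounded and $\ddot p\not\equiv0$, the scale $\hat\lambda$ is bounded. This also gives the claim on $\hat p_k$. Along a subsequence with $(\hat\lambda,\hat g)\to(\lambda,\gamma)$, the inertial residual is $\psi+\lambda D_2\theta-\sigma_a\xi+o(1)$, where $\psi:=(\lambda-1)\ddot p-(\gamma-g)$. Continuity of $\psi$ gives $\Gamma_2\psi=\psi+o(1)$, and hence $\Gamma_2^{-1}\psi=\psi+o(1)$, in $\norm\cdot_h$. The cross terms with $\psi$ therefore vanish.

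Proposition~\ref{prop:quad}, with $j=2$ and $d=3$, now bounds the lower limit of the recentred cost $\sigma_a^2hJ_b$ from below by $\calE_b(\lambda,\gamma)$. For any $\lambda'>0$ and $\gamma'\in\calG$, taking $X=0$ and the minimizing $\theta$ attains $\calE_b(\lambda',\gamma')$ in the limit. By continuity at $\lambda'=0$, the pair $(\lambda,\gamma)$ minimizes $\calE_b$.

Finally, the integral of the squared term vanishes only at $(1,g)$, and it does so to second order. For $\lambda>0$, $\partial_\lambda\Psi_2$ has the sign of $1-\kappa^2$. This gives the three cases.
\end{proof}

Permanent tracks thus restore consistency, but only at the exact noise ratio. They do not exclude collapse. Let $\kappa>1$ and $\calG=\{g\}$. We have $0\leq\Psi_2(t,\lambda)\leq\Psi_2(t,0)=3(\kappa^2-1)$, and $\Psi_2\to0$ uniformly for $\lambda$ bounded away from zero as $\sigma_b\to\infty$. The minimizers of $\calE_b$ therefore tend to $0$ as $\sigma_b\to\infty$ if
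\[
\frac1T\int_0^T\norm{\ddot p}^2dt<3(\kappa^2-1)\sigma_a^2,
\]
and to $1$ if the strict inequality is reversed.

\section{Explicit results for circular motion}

We return to optical flow. Suppose that gravity is known and that the platform moves on a circle at speed $\lambda_0$ and turning rate $\Omega\neq0$. In each frame, the $n$ bearings are equally spaced in the plane $\eta^\perp$ and have a common constant range, as on the wall of a tunnel. All flows then have the same ratio $\varrho>0$. If $nh^2\to\bar n>0$, Assumptions~\ref{ass:standing} and~\ref{ass:dense} hold with $M=\frac12\bar n\mu(\varrho)I_2$ and $\Sigma=\frac12\bar n\tau(\varrho)I_2$. Define
\[
\delta:=\frac{\sigma_a}{2\lambda_0}\sqrt{\frac{\bar n\mu(\varrho)}2},\qquad
\Pi:=\frac{2\delta\sigma_a^2}{\Omega^2\lambda_0^2}\Big(\frac{\tau(\varrho)}{\mu(\varrho)}-1\Big),\qquad
V(x):=(x-1)^2-\frac\Pi{\sqrt{x^2+\delta^2}},
\]
and $\Pi_*(x):=2(1-x)(x^2+\delta^2)^{3/2}/x$.

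\begin{proposition}\label{prop:circle}
In this scene, for every weighting $w$ and every $R$, each element of $\mathcal M_R$ has a constant speed ratio $x=\lambda/\lambda_0$, which is a local minimizer of $V$. Moreover:
\begin{enumerate}
\item[(i)] The correct ratio $x=1$ can occur for only finitely many values of $\varrho$ in any bounded interval.
\item[(ii)] Let $\Pi>0$ and $\delta^2<32/243$, and let $x_-<x_+$ be the positive roots of $2x^2-3x^3=\delta^2$. All local minimizers of $V$ lie in $(0,x_-)\cup(x_+,1)$. There is one in $(x_+,1)$ if and only if $\Pi<\Pi_*(x_+)$. As $\delta\to0$,
\[
x_-\to0,\qquad x_+\to\tfrac23,\qquad\Pi_*(x_+)\to\tfrac8{27}.
\]
\item[(iii)] As $\varrho\to0$ with the other parameters fixed, all local minimizers of $V$ tend to zero.
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{eq:Psi1}, $\calE=\lambda_0^2\int_0^T(\dot x^2+\Omega^2V(x))\,dt$. Local minimizers are constant by the classical argument for autonomous Neumann problems \cite{chafee}. Indeed, $\dot x$ solves the linearized Euler--Lagrange equation and vanishes at both ends, so the second variation is zero at $\dot x$. Since the second variation is nonnegative on $H^1$, $\dot x$ minimizes it and satisfies the natural boundary condition $\ddot x(0)=0$. Uniqueness for the linearized equation gives $\dot x\equiv0$.

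The equality $V'(1)=0$ requires $\tau(\varrho)=\mu(\varrho)$. The function $\tau-\mu$ is analytic and positive at zero, which proves (i).

For $\Pi>0$, all critical points lie in $(0,1)$, where $V'(x)=x(x^2+\delta^2)^{-3/2}(\Pi-\Pi_*(x))$. The function $\Pi_*$ runs from $+\infty$ to $0$ on this interval, and its derivative has the sign of $2x^2-3x^3-\delta^2$. Since the maximum of $2x^2-3x^3$ there is $32/243$, this gives (ii).

As $\varrho\to0$, we have $\mu\to0$ and $\tau\to\tau(0)>0$. Hence $\delta\to0$ and $\Pi\to\infty$, and (iii) follows from (ii).
\end{proof}

For small $\delta$, the branch that starts at the true speed can lose about one third of the speed, after which only the collapsed minimizer remains. When $\delta$ and $\Pi$ are both small, the relative loss is approximately $\Pi/2$, which grows like $\sqrt n$. The deterioration with the number of features reported in \cite{bouazza26} thus also occurs, in this range, under exact likelihood weighting.

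To indicate magnitudes, we evaluate the limiting formulas at $h=0.05\,\mathrm s$, $n=200$, $\varrho=1$, $\sigma_a=0.01\,\mathrm{m/s^2}$, $\lambda_0=1\,\mathrm{m/s}$, and $\kappa=10$, which give $\delta=0.025$. At $\Omega=0.1\,\mathrm{rad/s}$, $\Pi\approx0.10$ and the upper branch has $x\approx0.94$. At $\Omega=0.05\,\mathrm{rad/s}$, $\Pi\approx0.40$ and this branch no longer exists. With $\kappa=1$ and the same sensors, the predicted loss is negligible, so at ordinary frame rates the size of the effect depends strongly on the tuning. These numbers are values of the limit law and carry no finite-sample error bound.

\section{Conclusions}

In the Gaussian model with an exact gyroscope, maximum likelihood does not cure the loss of scale in depth-free VIO. Eliminating one depth per flow vector makes the score covariance exceed the curvature of the visual cost, and inertial fusion converts this excess into an attraction toward zero speed. For fixed sensors, global estimates collapse as the frame rate grows. For dense flow, the attraction is given by \eqref{eq:Psi1}, and no fixed weighting by flow magnitude cancels it for all scenes. For permanently tracked landmarks, it is absent at the correct noise ratio and appears under any inflation of the accelerometer noise. Gyroscope noise, temporally correlated flow errors, tracks of intermediate length, and sliding-window marginalization are not covered by the analysis.

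\begin{thebibliography}{99}
\bibitem{okvis} S. Leutenegger, S. Lynen, M. Bosse, R. Siegwart, and P. Furgale. Keyframe-based visual--inertial odometry using nonlinear optimization. \emph{Int. J. Robotics Research}, 34, 2015.
\bibitem{forster} C. Forster, L. Carlone, F. Dellaert, and D. Scaramuzza. On-manifold preintegration for real-time visual--inertial odometry. \emph{IEEE Trans. Robotics}, 33, 2017.
\bibitem{vins} T. Qin, P. Li, and S. Shen. VINS-Mono: A robust and versatile monocular visual-inertial state estimator. \emph{IEEE Trans. Robotics}, 34, 2018.
\bibitem{bouazza25} T. Bouazza, S. Berkane, M.-D. Hua, and T. Hamel. Observer design for optical flow-based visual-inertial odometry with almost-global convergence. arXiv:2508.21163, 2025.
\bibitem{abi} A. Abi, M. Boughellaba, M. Wang, and A. Tayebi. Reduced order observers for monocular visual inertial odometry. arXiv:2609.26612, 2026.
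\bibitem{bouazza26} T. Bouazza, S. Berkane, and T. Hamel. A geometric observer for visual--inertial odometry using optical-flow constraints. arXiv:2611.20098, 2026.
\bibitem{aidala} V. J. Aidala and S. C. Nardone. Biased estimation properties of the pseudolinear tracking filter. \emph{IEEE Trans. Aerospace and Electronic Systems}, 18, 1982.
\bibitem{zeng} G. Zeng, Q. Zeng, X. Li, B. Mu, J. Chen, L. Shi, and J. Wu. Consistent and optimal solution to camera motion estimation. arXiv:2403.01174, 2024.
\bibitem{neyman} J. Neyman and E. L. Scott. Consistent estimates based on partially consistent observations. \emph{Econometrica}, 16, 1948.
\bibitem{tagawa} N. Tagawa and M. Yang. On computing three-dimensional camera motion from optical flow detected in two consecutive frames. In \emph{Proc. VISIGRAPP}, 2023.
\bibitem{engel} J. Engel, J. Sturm, and D. Cremers. Scale-aware navigation of a low-cost quadrocopter with a monocular camera. \emph{Robotics and Autonomous Systems}, 62, 2014.
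\bibitem{fuller} W. A. Fuller. \emph{Measurement Error Models}. Wiley, 1987.
\bibitem{ovren} H. Ovr\'en and P.-E. Forss\'en. Spline error weighting for robust visual-inertial fusion. In \emph{Proc. CVPR}, 2018.
\bibitem{kanatani} K. Kanatani. 3-D interpretation of optical flow by renormalization. \emph{Int. J. Computer Vision}, 11, 1993.
\bibitem{kms} M. Kac, W. L. Murdock, and G. Szeg\H{o}. On the eigenvalues of certain Hermitian forms. \emph{J. Rational Mechanics and Analysis}, 2, 1953.
\bibitem{braides} A. Braides. \emph{$\Gamma$-Convergence for Beginners}. Oxford University Press, 2002.
\bibitem{chafee} N. Chafee. Asymptotic behavior for solutions of a one-dimensional parabolic equation with homogeneous Neumann boundary conditions. \emph{J. Differential Equations}, 18, 1975.
\end{thebibliography}

\end{document}
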